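\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}[1]{\left\langle #1\right\rangle}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\par\medskip}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
The Linear Stability Test for the 1-cycle of the Impulsive Goodwin's Oscillator: A Counterexample and the Exact Range of Validity
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The Impulsive Goodwin's Oscillator (IGO) consists of a positive third-order linear plant and a feedback that modulates the weights and the timing of impulses. A theorem of Proskurnikov and Medvedev asserts that the 1-cycle of the IGO is exponentially orbitally stable exactly when the slopes of the modulation functions satisfy one linear inequality. It also asserts that one multiplier always lies between the extreme open-loop multipliers. Both assertions are false as stated, as an exact counterexample shows. This paper gives a short proof of a sharp corrected theorem. The linear test is valid for all admissible slopes if and only if an explicit divided difference, depending only on the plant poles and the period, is nonnegative. This condition holds for long periods and fails for short ones. The remaining assertion of the original theorem, a lower bound on the spectral radius, is proved in a stronger form with no additional assumption.
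\end{abstract}

\section{INTRODUCTION}

Hormone secretion and drug dosing are often regulated by short bursts whose size and timing depend on a measured concentration. The Impulsive Goodwin's Oscillator (IGO)~\cite{Aut09} is a basic model of such regulation. Its simplest periodic solution, the 1-cycle, has one impulse per period. Cycles of higher multiplicity and chaos also occur~\cite{ZCM12}.

In the \emph{design} problem posed in~\cite{MPZ23}, the period and the impulse weight of the 1-cycle are prescribed. The slopes of the two modulation functions must then make a $3\times3$ Jacobian matrix Schur stable. The general test used in~\cite{MPZ23} is nonlinear in these slopes. Proskurnikov and Medvedev~\cite[Theorem~1]{PM24} stated that it reduces to one linear inequality, for every plant and every period. A later paper by the same authors and Zhusubaliyev~\cite[Theorem~2]{MPZ25}, the closest work to this one, gives a criterion in which the linear inequality is accompanied by further conditions.

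This paper is concerned with a simple proof of~\cite[Theorem~1]{PM24}. \emph{That theorem cannot be proved at its stated strength, because it is false.} We give a counterexample and then determine exactly the plants and periods for which the linear inequality alone decides stability for all admissible slopes. In that range, the criterion follows from one formula for the characteristic polynomial and the product rule for divided differences. The explicit eigenvectors, the determinant estimate and the continuation argument of~\cite{PM24} are not needed. For every plant and period, the same formula improves the bound on the spectral radius stated in~\cite{PM24} and gives a short proof of the criterion of~\cite{MPZ25}.

Section~\ref{sec:igo} recalls the model. Section~\ref{sec:stab} presents the counterexample and the corrected theorem. Section~\ref{sec:ex} revisits the dosing example of~\cite{PM24}. The proofs are in the Appendix.

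\section{IMPULSIVE GOODWIN'S OSCILLATOR}\label{sec:igo}

The plant is $\dot x=Ax$, $y=Cx$, and impulses act along the vector $B$, where
\[
A=\begin{bmatrix}-a_1&0&0\\ g_1&-a_2&0\\ 0&g_2&-a_3\end{bmatrix},\;
B=\begin{bmatrix}1\\0\\0\end{bmatrix},\;
C^\top=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\]
Throughout, $0<a_1<a_2<a_3$ and $g_1,g_2>0$.

\subsection*{Impulsive feedback}

The jumps of the state and their instants $t_n$ are given by
\[
x(t_n^+)=x(t_n^-)+F(y(t_n))B,\quad t_{n+1}=t_n+\Phi(y(t_n)).
\]
The amplitude modulation function $F$ is non-increasing, and the frequency modulation function $\Phi$ is non-decreasing. Both are continuous and lie between positive constants.

\subsection*{The discrete-time representation and 1-cycles}

The states $x(t_n^-)$ are iterates of the map
\[
Q(x)=\e^{A\Phi(Cx)}\big(x+F(Cx)B\big),
\]
and a 1-cycle corresponds to a fixed point $X=Q(X)$. Put $y_0=CX$. In terms of the period $T=\Phi(y_0)$ and the weight $\lambda=F(y_0)$, the fixed point is
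\[
X=\lambda(\e^{-TA}-I)^{-1}B.
\]
We assume that $F,\Phi$ are smooth near $y_0$ and write
\[
\xi\triangleq F'(y_0),\qquad \eta\triangleq\Phi'(y_0).
\]
The slopes are called \emph{admissible} if $\xi\le0\le\eta$. For any $\lambda,T>0$, every admissible pair occurs in some IGO, for instance the one with
\begin{equation}\label{eq:real}
\begin{aligned}
F(y)&=\lambda+\tfrac{\lambda}{2}\tanh\big(2\xi(y-y_0)/\lambda\big),\\
\Phi(y)&=T+\tfrac{T}{2}\tanh\big(2\eta(y-y_0)/T\big).
\end{aligned}
\end{equation}

\section{STABILITY OF 1-CYCLE}\label{sec:stab}

Differentiating $Q$ gives the Jacobian
\[
\begin{gathered}
\cQ\triangleq Q'(X)=\e^{TA}+(\xi J+\eta D)C,\\
J\triangleq\e^{TA}B,\qquad D\triangleq AX.
\end{gathered}
\]
Local exponential orbital stability of the 1-cycle amounts to Schur stability of $\cQ$~\cite{Aut09,PM24}. This means that all roots of $\chi(z)\triangleq\det(zI-\cQ)$, called multipliers, satisfy $|z|<1$.

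Theorem~1 of~\cite{PM24} makes three assertions for all admissible slopes.

\begin{itemize}
\item[(A)] Schur stability of $\cQ$ is equivalent to each of
\begin{gather}
\det(-I-\cQ)<0,\label{eq:det}\\
C(I+\e^{TA})^{-1}(\xi J+\eta D)>-1.\label{eq:lin}
\end{gather}
\item[(B)] $\cQ$ has an eigenvalue in $[\e^{-a_3T},\e^{-a_1T}]$.
\item[(C)] The spectral radius satisfies $\rho(\cQ)\ge\e^{-a_3T}$.
\end{itemize}

\subsection*{Insufficiency of the linear inequality}

Take $(a_1,a_2,a_3)=(1,2,3)$, $g_1=g_2=\lambda=1$ and $T=\ln2$. Then
\[
\e^{TA}=\begin{bmatrix}\frac12&0&0\\[2pt] \frac14&\frac14&0\\[2pt] \frac1{16}&\frac18&\frac18\end{bmatrix},\;
X=\begin{bmatrix}1\\[2pt] \frac23\\[2pt] \frac5{21}\end{bmatrix},\;
D=-\begin{bmatrix}1\\[2pt] \frac13\\[2pt] \frac1{21}\end{bmatrix},
\]
and $(I+\e^{TA})^{-1}D=[-\frac23,\,-\frac2{15},\,\frac1{105}]^\top$. For $\xi=0$, inequality~\eqref{eq:lin} reads $\eta/105>-1$, so it holds for \emph{every} $\eta\ge0$. With $\eta=84$, however,
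\[
\begin{gathered}
\cQ=\begin{bmatrix}\frac12&0&-84\\[2pt] \frac14&\frac14&-28\\[2pt] \frac1{16}&\frac18&-\frac{31}8\end{bmatrix},\\
\chi(z)=z^3+\tfrac{25}{8}z^2+\tfrac{191}{32}z+\tfrac{3}{64}.
\end{gathered}
\]
Here $\chi(-1)=-243/64<0$, but the trace is $-25/8<-3$, so $\cQ$ is not Schur stable. This refutes (A). All coefficients of $\chi$ are positive, so $\cQ$ has no positive eigenvalue. This refutes (B). By~\eqref{eq:real}, the example meets all the assumptions on $F$ and $\Phi$.

The error in~\cite{PM24} is a sign in the proof of its Lemma~1. The $(3,1)$ entry of the inverse eigenvector matrix $S^{-1}$ equals $g_1g_2/((a_3-a_1)(a_3-a_2))$, but appears there with a minus sign. That sign yields (B), on which the proofs of (C) and of sufficiency in (A) rest.

\subsection*{Main result: the exact range of the linear test}

Divided differences are denoted by
\[
\begin{gathered}
f[b_1,b_2]\triangleq\frac{f(b_2)-f(b_1)}{b_2-b_1},\\
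f[b_1,b_2,b_3]\triangleq\frac{f[b_2,b_3]-f[b_1,b_2]}{b_3-b_1}.
\end{gathered}
\]
The validity of (A) is decided by the function
\[
\kappa(b)\triangleq\frac{b}{(\e^{b}-1)(1+\e^{-b})^2},\qquad b>0.
\]

\begin{theorem}\label{thm:main}
Fix $0<a_1<a_2<a_3$ and $g_1,g_2,\lambda,T>0$.
\begin{enumerate}
\item Inequalities \eqref{eq:det} and \eqref{eq:lin} are equivalent, and they are necessary for Schur stability of $\cQ$.
\item They are sufficient for all admissible slopes if and only if
\begin{equation}\label{eq:cond}
\kappa[a_1T,a_2T,a_3T]\ge0.
\end{equation}
\item For all admissible slopes, $\cQ$ has a real eigenvalue not exceeding $\e^{-a_3T}$, and
\[
\rho(\cQ)>\e^{-(a_2+a_3)T/2}>\e^{-a_3T}.
\]
\item If $\eta=0$ and $-\xi$ is large enough, then $\cQ$ has no eigenvalue in $[\e^{-a_3T},\e^{-a_1T}]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:range}
If $a_1T\ge5/2$, then (A) holds for all admissible slopes. If $a_3T\le1$, then it fails for some admissible slopes.
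\end{corollary}

\subsection*{Discussion}

Theorem~\ref{thm:main} settles each of the three assertions. Condition~\eqref{eq:cond} is the weakest assumption on the plant and the period under which (A) holds. No such assumption can restore (B). Assertion (C) is always true and can be strengthened.

Condition~\eqref{eq:cond} does not involve the slopes, the gains or the weight. It is checked once for a given plant and period, and if it holds, the stabilizing slopes are described by the single linear constraint~\eqref{eq:lin}.

If~\eqref{eq:cond} fails, one can use the following form of the criterion in~\cite[Theorem~2]{MPZ25}. We include it because the tools of the Appendix prove it in a few lines, with no separate treatment of singular Jacobians.

\begin{proposition}[cf.~\cite{MPZ25}]\label{pro:all}
Let $T>0$ be arbitrary, let the slopes be admissible, and let $z_1,z_2,z_3$ be the eigenvalues of $\cQ$. Then $\cQ$ is Schur stable if and only if \eqref{eq:lin} holds and
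\[
c\triangleq\det\cQ>-1,\qquad \Delta\triangleq\prod_{i<j}(1-z_iz_j)>0.
\]
\end{proposition}

The eigenvalues need not be computed, since $\Delta=1-\chi'(0)+c\operatorname{tr}\cQ-c^2$. By Theorem~\ref{thm:main}, the two additional inequalities are redundant exactly when~\eqref{eq:cond} holds.

\section{NUMERICAL EXAMPLE}\label{sec:ex}

The atracurium dosing model in~\cite{PM24} has $T=20$, $\lambda=300$ and
\[
(a_1T,a_2T,a_3T)=(0.748,\;2.992,\;7.48).
\]
The values of $\kappa$ at these points are approximately $0.310$, $0.143$ and $0.004$. The two first divided differences are approximately $-0.074$ and $-0.031$, so~\eqref{eq:cond} holds. The linear test is therefore valid for this model, although $a_1T<5/2$.

Evaluating~\eqref{eq:lin} gives approximately
\[
0.014\,\xi-0.193\,\eta>-1.
\]
These coefficients differ from those printed in~\cite{PM24}. They agree with the simulations reported there, in which $(\xi,\eta)=(-1,4)$ is stable and $(-1,5.5)$ is unstable.

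\section{CONCLUSIONS}

One linear inequality decides the stability of the 1-cycle for all admissible slopes precisely when~\eqref{eq:cond} holds. This covers the dosing example of~\cite{PM24} and, for each plant, all sufficiently long periods. For short periods the inequality is necessary but not sufficient. For every period, admissible feedback leaves the spectral radius above $\e^{-(a_2+a_3)T/2}$.

\section*{APPENDIX: Proofs}

Put $b_i=a_iT$. For a function $f$ of $b>0$, write
\[
\dd{f}\triangleq f[b_1,b_2,b_3]=\sum_{i=1}^3\frac{f(b_i)}{\prod_{j\ne i}(b_j-b_i)}.
\]
This functional is linear with real coefficients. It vanishes on affine functions and is nonnegative on convex ones. We use the functions
\[
r=\e^{-b},\quad \beta=\frac{b}{\e^b-1},\quad \tau=\frac{1-r}{1+r}=\tanh\frac b2,
\]
so that $\kappa=\beta/(1+r)^2$. Let $r_i=r(b_i)$ and
\[
p(z)=\det(zI-\e^{TA})=(z-r_1)(z-r_2)(z-r_3).
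\]

Taking residues in $C(sI+TA)^{-1}B=g_1g_2T^2/\prod_i(s-b_i)$ gives $Cf(-TA)B=g_1g_2T^2\dd{f}$. This is a case of the Opitz formula, which was applied to the IGO in~\cite{MPZ23,PRM24}. Note that $J=r(-TA)B$ and $D=-(\lambda/T)\beta(-TA)B$. The determinant formula for a rank-one perturbation now yields
\begin{equation}\label{eq:w}
\begin{aligned}
w(z)\triangleq\frac{\chi(z)}{p(z)}&=1-C(zI-\e^{TA})^{-1}(\xi J+\eta D)\\
&=1+\dd{\frac{h}{z-r}},
\end{aligned}
\end{equation}
where
\[
h=ur+v\beta,\quad u=-g_1g_2T^2\xi,\quad v=g_1g_2T\lambda\eta.
\]
The slopes are admissible exactly when $u,v\ge0$. The ratio $w$ is also the starting point of~\cite{PM24}.

Let $\cK$ be the set of real functions that are positive, decreasing and convex \emph{on the three nodes}:
\[
f(b_1)>f(b_2)>f(b_3)>0,\qquad \dd{f}\ge0.
\]
It is closed under sums and positive multiples.

\begin{lemma}\label{lem:prod}
Let $f\in\cK$.
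\begin{enumerate}
\item If $g\in\cK$, then $fg\in\cK$.
\item If $0<q(b_1)<q(b_2)<q(b_3)$ and $\dd{q}\le0$, then $\dd{f/q}>0$.
\end{enumerate}
\end{lemma}
\pf
The classical Leibniz rule~\cite{dB05} states that
\[
\dd{fg}=f(b_1)\dd{g}+f[b_1,b_2]\,g[b_2,b_3]+\dd{f}g(b_3).
\]
In 1), all three terms are nonnegative. For 2), apply the rule to the product $(f/q)\cdot q$. The left side is $\dd{f}\ge0$. Since $f/q$ is positive and decreasing on the nodes, the first term is nonpositive and the second is negative. Hence the third, $\dd{f/q}q(b_3)$, is positive.
\epf

\begin{lemma}\label{lem:kappa}
If $\dd{\kappa}\ge0$, then $\kappa\in\cK$.
\end{lemma}
\pf
Since $\kappa=b/(2(1+\e^{-b})\sinh b)$, the logarithmic derivative $\ell=\kappa'/\kappa$ satisfies
\begin{equation}\label{eq:ell}
\begin{aligned}
\ell&=\theta-\big[\coth b-b^{-1}\big],\\
-\ell'&=\theta(1-\theta)+\big[b^{-2}-(\sinh b)^{-2}\big],
\end{aligned}
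\end{equation}
where $\theta=1/(1+\e^b)<1/2$. Both brackets are positive, because $\tanh b<b<\sinh b$. In particular, $\ell$ is decreasing.

Suppose that $\kappa[b_2,b_3]\ge0$. This number equals $\kappa'(\zeta)$ for some $\zeta>b_2$, so $0\le\ell<\theta$ on $(0,\zeta]$. On that interval,
\[
\kappa''/\kappa=\ell^2+\ell'<\theta^2-\theta(1-\theta)<0.
\]
Hence $\kappa[b_1,b_2]>\kappa'(\zeta)$, contrary to $\dd{\kappa}\ge0$. It follows that $\kappa[b_1,b_2]\le\kappa[b_2,b_3]<0$.
\epf

\subsection*{The proof of Theorem~\ref{thm:main}}

\emph{Statement 1).} By~\eqref{eq:w}, inequality~\eqref{eq:lin} says that $w(-1)>0$. As $p(-1)<0$, this is equivalent to~\eqref{eq:det}. If $\chi(-1)\ge0$, the monic cubic $\chi$ has a root in $(-\infty,-1]$.

\smallskip
\emph{Statement 2).} For $|z|\ge1$, $z\ne-1$, the usual Cayley variable $s=(z-1)/(z+1)$ satisfies $\operatorname{Re}s\ge0$, and
\[
\frac1{z-r}+\frac1{1+r}=\frac{2}{(1+r)^2(s+\tau)}.
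\]
Thus~\eqref{eq:w} becomes
\begin{equation}\label{eq:key}
\begin{gathered}
w(z)=w(-1)+\dd{\frac{k}{s+\tau}},\\
k\triangleq\frac{2h}{(1+r)^2}=\frac u2(1-\tau^2)+2v\kappa.
\end{gathered}
\end{equation}

Assume that $\dd{\kappa}\ge0$ and $w(-1)>0$. We show that $w(z)\ne0$. This is clear if $u=v=0$, so let $u+v>0$. We have
\[
1-\tau^2=4\kappa\cdot\frac{1-\e^{-b}}{b}=4\kappa\int_0^1\e^{-bx}\,dx,
\]
and the integral is positive, decreasing and convex in $b$. By Lemmas~\ref{lem:kappa} and~\ref{lem:prod}, $1-\tau^2\in\cK$. Therefore $k\in\cK$ and $\dd{\tau^2}\le0$. Also, $\tau$ is positive, increasing and concave.

If $s$ is real, Lemma~\ref{lem:prod} applies to $q=s+\tau$ and gives $w(z)>w(-1)>0$. If $s$ is not real, it applies to
\[
q=|s+\tau|^2=|s|^2+2\tau\operatorname{Re}s+\tau^2
\]
and gives
\[
\operatorname{Im}w(z)=-\dd{k/q}\operatorname{Im}s\ne0.
\]
So $\chi=pw$ has no root with $|z|\ge1$, and $\cQ$ is Schur stable.

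Conversely, assume that $\dd{\kappa}<0$, and take $u=0$. We need the values of $\chi$ at the points $r_i$. For any $u,v$, formula~\eqref{eq:w} gives
\begin{equation}\label{eq:val}
\chi(r_i)=h(b_i)\prod_{j\ne i}L_{ij},\quad L_{ij}\triangleq\frac{r_i-r_j}{b_j-b_i}>0.
\end{equation}
The number $w(-1)$ is affine in $v$ and equals $1$ at $v=0$. Suppose first that it is positive for all $v\ge0$. By~\eqref{eq:val}, $\chi(r_2)\to\infty$ as $v\to\infty$, whereas Schur stability would force $|\chi(r_2)|<8$. So for large $v$ inequality~\eqref{eq:lin} holds and $\cQ$ is unstable.

Otherwise, $w(-1)$ vanishes at some $v_0>0$. For $v=v_0$, formula~\eqref{eq:key} shows that $s\,w(z)\to2v_0\dd{\kappa}<0$ as $s\to+\infty$, that is, as $z\uparrow-1$. Hence $w(z_*)<0$ for some $z_*<-1$. For $v$ slightly below $v_0$ we then have $w(z_*)<0<w(-1)$. Thus~\eqref{eq:lin} holds, while $\cQ$ has an eigenvalue in $(z_*,-1)$.

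\smallskip
\emph{Statement 3).} By~\eqref{eq:val}, $\chi(r_3)\ge0$, so $\chi$ has a real root not exceeding $r_3$. If $u=v=0$, then $\rho(\cQ)=r_1>\sqrt{r_2r_3}$. Otherwise, $h/r=u+vb/(1-\e^{-b})$ is positive and non-decreasing. Moreover,
\[
L_{1j}=\sqrt{r_1r_j}\;\frac{\sinh d_j}{d_j},\qquad d_j=\frac{b_j-b_1}{2},
\]
and $(\sinh d)/d$ increases for $d>0$. Therefore
\begin{equation}\label{eq:ratio}
0<\frac{\chi(r_2)}{\chi(r_3)}=\frac{h(b_2)}{h(b_3)}\,\frac{L_{12}}{L_{13}}<\Big(\frac{r_2}{r_3}\Big)^{3/2}.
\end{equation}
Since $\chi$ is a product of three linear factors, some eigenvalue $z$ satisfies $r_3|r_2-z|^2<r_2|r_3-z|^2$. The Apollonius circle identity
\[
r_3|r_2-z|^2-r_2|r_3-z|^2=(r_2-r_3)(r_2r_3-|z|^2)
\]
then gives $|z|>\sqrt{r_2r_3}$.

\smallskip
\emph{Statement 4).} For $v=0$ we have $\chi=p+uN$, where $N(z)=p(z)\dd{r/(z-r)}$ is a polynomial of degree at most two. Since $N(0)=-p(0)\dd{1}=0$, the function $N(z)/z$ is affine. By~\eqref{eq:val} it is positive at $r_3$ and $r_1$, hence on $[r_3,r_1]$. So $\chi>0$ on this interval for large $u$.
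\epf

\subsection*{The proof of Corollary~\ref{cor:range}}

By~\eqref{eq:ell}, for $b\ge5/2$ we have $\theta<1/13$ and
\[
-\ell>1-\tfrac25-\tfrac1{13}>\tfrac12,\qquad -\ell'<\tfrac1{13}+\tfrac4{25}<\tfrac14.
\]
Hence $\kappa''=\kappa(\ell^2+\ell')>0$ there, and $a_1T\ge5/2$ implies~\eqref{eq:cond}.

For $b\le1$ we have $1/4<\theta<1/2$. The first bracket in~\eqref{eq:ell} is increasing, since its derivative is the second. It is therefore at most $\coth1-1<1/3$, and
\[
\ell^2<\max\{\theta^2,\tfrac19\}<\theta(1-\theta)<-\ell'.
\]
Hence $\kappa''<0$ there, and $a_3T\le1$ implies $\dd{\kappa}<0$.
\epf

\subsection*{The proof of Proposition~\ref{pro:all}}

The function $\beta$ is positive and decreasing. It is also convex, a fact used in~\cite{MPZ23}: with $x=b/2$ we have $\beta=x\coth x-x$, whose second derivative in $x$ is $2(x\coth x-1)/\sinh^2x>0$. Thus $h\in\cK$ or $h=0$. Lemma~\ref{lem:prod} with $q=1-r$ gives $w(1)\ge1$, so $\chi(1)>0$. Since $h/r=u+v(b+\beta)$,
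\[
c=r_1r_2r_3\,w(0)=r_1r_2r_3(1-v\dd{\beta})<r_3<1.
\]

Inequality~\eqref{eq:lin} is necessary by Theorem~\ref{thm:main}, and $c>-1$ is clearly necessary. Assume both. Then $|c|<1$ and $\chi(-1)<0<\chi(1)$, so we may take $z_1\in(-1,1)$.

If $z_2,z_3$ are not real, then $\Delta=|1-z_1z_2|^2(1-|z_2|^2)$, which is positive exactly when $\cQ$ is Schur stable. If they are real, stability again gives $\Delta>0$. If they are real and $\cQ$ is unstable, the signs of $\chi(\pm1)$ force both to exceed $1$ or both to lie below $-1$. Then $z_2z_3>1$, while $|z_1z_2|,|z_1z_3|\le|c|<1$, so $\Delta<0$.
\epf

To compare with~\cite{MPZ25}, note that $\chi(c)=-c\Delta$ and $p(c)<0$. For $c\ne0$, the inequality $\Delta>0$ is thus the condition $c\,w(c)>0$ used there.

\end{document}
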